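# Tight Bounds for Portfolio Risk beyond Two Moments: When Projection Is Exact, and the Hardness of Improving It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust portfolio models with known mean and covariance are solvable because the multivariate moment problem can be projected onto the portfolio return without loss. We determine what remains of this principle when all mixed moments up to an even order $k\ge4$ are given.

First, consider at least two assets with nonsingular covariance, and leave aside distributions with at most $k/2$ atoms. Projection is exact for all portfolios if and only if the moments are those of a multivariate normal or Student $t$ distribution. In these cases we solve the robust VaR and CVaR models explicitly at high confidence levels. In all other cases the projection bound on the shortfall probability is strictly conservative, for almost every portfolio and all sufficiently low targets.

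Second, in the worst case the lost information cannot be recovered efficiently. Given a sample of returns, it is NP-hard to distinguish whether the tight bound on CVaR equals the empirical CVaR or lies within $\varepsilon$ of the projection bound. This holds for every prescribed rational empirical return distribution with more than $k$ atoms, and for every small $\varepsilon$ that separates the two alternatives. It extends to portfolio selection with only a budget constraint and, up to $\varepsilon$, to moments known within a small constant tolerance. Finally, we prove a similar result for two moments combined with many chance inequalities or with nonnegativity.

**Keywords:** Portfolio selection, robust optimization, moment problem, projection property, Student distribution, hardness of approximation.

## 1 Introduction

An investor who trusts only the mean and the covariance of the returns must prepare for very heavy tails. At the 99% level, the worst-case Value-at-Risk lies almost ten standard deviations from the mean [12]. It is natural to use co-skewness and co-kurtosis as well.

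The two-moment theory rests on the *projection property* of Popescu [21]. Every univariate distribution with the right mean and variance is the portfolio return under some joint distribution with the given mean vector and covariance matrix. Chen, He and Zhang [8] gave a short construction proving this, and used it to solve robust models for lower partial moments (LPM) and Conditional Value-at-Risk (CVaR). They pointed out that the property is not to be expected in general beyond two moments. Later extensions add shape constraints [23] or uncertainty about the mean and covariance [19]; see the survey [15].

For higher moments the univariate theory is well developed [1, 13, 17, 24]. One can always apply it to the moments of the portfolio return, and we call the result the *projection bound*. The multivariate problem is less well understood. Bertsimas and Popescu [4] proved that computing tight bounds exactly is NP-hard for moments of order four or more, and also for order two on the nonnegative orthant. Semidefinite hierarchies give approximations [16, 20]. Two questions remain. For which data is the projection bound already tight? When it is not, how much of the gap can an efficient method be guaranteed to close?

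We answer both questions for every even order $k\ge4$. In Section 2 we show that, for nondegenerate data on at least two assets, projection is exact precisely for normal and Student moments. We then derive explicit robust portfolios. In Section 3 we show that, unless P = NP, no polynomial-time method can be guaranteed to close any fixed part of the gap. This strengthens the hardness of exact computation in [4] to an optimal inapproximability result, valid even when the moments come from an explicit sample. Section 4 treats two moments with chance or support information, and Section 5 gives some numerical values.

Several ingredients come from elsewhere. For normal moments the lifting is the construction of [8], whose ability to preserve higher moments was exploited in [9]. Our necessity proof is a finite-moment relative of the characterizations of elliptical distributions by conditional moments [7, 11]. The hardness proof uses secret sharing in the manner of zero-knowledge proof checking [10] and private circuits [14], together with bounded indistinguishability [5]. Broadbent and Grilo [6] used such locally simulatable proofs to establish hardness of a quantum marginal problem. In our instances the data are always feasible, and only the distribution of the return is in question.

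## 2 Robust Portfolio Selection Based on Higher Moments

Except in Section 4, the order is $k=2d$ with $d\ge2$. Let $P$ be a distribution of the return vector $\xi\in\Re^n$, with finite $k$th moments, mean $\mu$ and covariance $\Gamma$. Let $D_k(P)$ be the set of distributions having the same mixed moments as $P$ up to order $k$. Write $Q_x$ for the distribution of $x^{\mathrm T}\xi$ under $Q$, and put

$$A_k(x)=\{Q_x\mid Q\in D_k(P)\},\qquad B_k(x)=D_k(P_x).$$

Since $P_x\in A_k(x)\subseteq B_k(x)$, every risk measure $\rho$ that depends only on the distribution of the return satisfies

$$\rho(P_x)\ \le\ \sup_{\nu\in A_k(x)}\rho(\nu)\ \le\ \sup_{\nu\in B_k(x)}\rho(\nu). \tag{2.1}$$

These are the *nominal value*, the *tight bound* and the *projection bound*.

For a return $\eta$ we use $\mathrm{LPM}_0(r)=\mathrm{Prob}\{\eta\le r\}$ and $\mathrm{LPM}_j(r)=\mathsf E(r-\eta)_+^j$ for $j=1,2$. For $0<\beta<1$, $\mathrm{VaR}_\beta$ is the lower $\beta$-quantile of the loss $-\eta$. Following [22],

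$$\mathrm{CVaR}_\beta=\min_\alpha\ \alpha+\frac{\mathsf E(-\eta-\alpha)_+}{1-\beta}.$$

The all-ones vector is denoted by $e$.

### 2.1 The Univariate Case

Let $\nu$ be a distribution on $\Re$ with finite $k$th moment and more than $d$ support points. Let $p_0,\dots,p_d$ be its orthonormal polynomials, and set

$$K(s,t)=\sum_{j=0}^dp_j(s)p_j(t),\qquad h_r(s)=\frac{K(s,r)^2}{K(r,r)^2}.$$

Call $r$ a *low target* if it is smaller than every zero of $p_d$. The following facts are classical [1]. We include a proof because its details are used later.

**Lemma 2.1.** *For each low target $r$ there is a distribution $\nu_r\in D_k(\nu)$ with $d+1$ atoms. The least atom is $r$, and the others are the zeros of $K(\cdot,r)$. Distinct low targets give disjoint sets of atoms. Moreover, $h_r\ge\mathbf 1_{(-\infty,r]}$ with equality exactly at the atoms of $\nu_r$, and*

$$\max_{D_k(\nu)}\mathrm{Prob}\{\eta\le r\}=\mathsf E_\nu h_r=\frac1{K(r,r)}.$$

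*Proof.* Write the three-term recurrence as $sp_j=a_{j+1}p_{j+1}+b_jp_j+a_jp_{j-1}$ for $j<d$. Let $J$ be the symmetric tridiagonal matrix with diagonal $b_0,\dots,b_{d-1},c$ and off-diagonal $a_1,\dots,a_d$. Let $u=(1,0,\dots,0)^{\mathrm T}$.

For $j\le d$, the vector $J^ju$ lists the coefficients of $s^j$ in the basis $p_0,\dots,p_d$. Hence the spectral measure of $J$ at $u$ belongs to $D_k(\nu)$. Its atoms are the $d+1$ simple zeros of

$$(s-c)p_d(s)-a_dp_{d-1}(s), \tag{2.2}$$

and the eigenvectors are $(p_0(s),\dots,p_d(s))^{\mathrm T}$. Thus an atom $s$ has mass $1/K(s,s)$, and $K(s,t)=0$ for distinct atoms.

Choose $c$ so that $r$ is an atom. By eigenvalue interlacing, the other atoms exceed $r$. Different low targets therefore require different values of $c$. A common atom would then be a common zero of $p_d$ and $p_{d-1}$, which the recurrence excludes.

All zeros of $h_r$ are real and exceed $r$, which gives the pointwise inequality. Orthonormality gives $\mathsf E_\nu h_r=1/K(r,r)$, and $\nu_r$ attains this bound. □

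### 2.2 The Projection Property

If $P$ has at most $d$ support points, then $B_k(x)=\{P_x\}$. Indeed, the square of the polynomial vanishing exactly on the support of $P_x$ has expectation zero, and the moments then fix the masses. Projection is trivially exact in this case. The next theorem covers the remaining data.

**Theorem 2.2.** *Suppose that $n\ge2$, that $\Gamma\succ0$, and that $P$ has more than $d$ support points. The following are equivalent.*

*(a) $A_k(x)=B_k(x)$ for every $x\ne0$.*

*(b) The set of vectors $x$ for which*

$$\sup_{A_k(x)}\mathrm{LPM}_0(r)=\sup_{B_k(x)}\mathrm{LPM}_0(r) \tag{2.3}$$

*holds along some sequence of targets $r\to-\infty$ is not a Lebesgue null set.*

*(c) The moments of $P$ up to order $k$ are those of a multivariate normal distribution, or of a multivariate Student $t$ distribution with $\tau>k$ degrees of freedom.*

*Proof.* Clearly (a) implies (b). That (b) implies (c) is proved in Appendix A. Assume (c). After an affine change of variables we may take $\mu=0$, $\Gamma=I$ and $\|x\|=1$.

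The standardized Student density is proportional to $(\tau-2+\|z\|^2)^{-(\tau+n)/2}$. Substitute $z=sx+\sqrt{\tau-2+s^2}\,u$ with $u\perp x$. The density of $(s,u)$ is then proportional to

$$(\tau-2+s^2)^{-(\tau+1)/2}\,(1+\|u\|^2)^{-(\tau+n)/2}.$$

So a standardized Student vector has the form $Sx+\sqrt{q(S)}\,U$, where $q(s)=\tau-2+s^2$ and $U\perp x$ is symmetric and independent of $S$. A standard normal vector has the same form with $q\equiv1$.

Let $\eta$ be independent of $U$, with any distribution in $B_k(x)$, and define

$$\xi=\eta x+\sqrt{q(\eta)}\,U.$$

Then $x^{\mathrm T}\xi=\eta$. For $y\perp x$, $t\in\Re$ and $l\le k$,

$$\mathsf E\big((tx+y)^{\mathrm T}\xi\big)^l=\sum_{i\text{ even}}\binom li t^{l-i}\,\mathsf E\big[\eta^{l-i}q(\eta)^{i/2}\big]\,\mathsf E(y^{\mathrm T}U)^i .$$

Each bracket contains a polynomial of degree at most $l$, so the sum does not change when $\eta$ is replaced by $S$. Hence the distribution of $\xi$ belongs to $D_k(P)$. □

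**Remark 2.3.** The set in (b) is a cone, so the theorem gives an alternative for portfolios satisfying $e^{\mathrm T}x=1$. Either projection is exact for every portfolio and every risk measure, or it strictly overstates the worst shortfall probability for almost every portfolio at all sufficiently low targets.

**Remark 2.4.** For $k=4$, condition (c) says that every portfolio has zero skewness and the same kurtosis, and that this kurtosis is at least 3. For $k\ge6$ the kurtosis also determines all the higher standardized moments. Ellipticity alone is therefore not sufficient.

### 2.3 Value-at-Risk and Conditional Value-at-Risk as the Risk Measure

Assume condition (c) and $\Gamma\succ0$. Let $K$ be the kernel of the corresponding univariate distribution with mean 0 and variance 1, and let $t_d$ be the largest zero of $p_d$. Denote

$$c_0=e^{\mathrm T}\Gamma^{-1}e,\quad x_0=\Gamma^{-1}e/c_0,\quad \mu_0=x_0^{\mathrm T}\mu,\quad \bar\mu=\mu-\mu_0e,\quad \theta=\sqrt{\bar\mu^{\mathrm T}\Gamma^{-1}\bar\mu}.$$

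**Theorem 2.5.** *Suppose that $0<1-\beta<1/K(t_d,t_d)$, and let $\kappa>t_d$ solve $K(\kappa,\kappa)=1/(1-\beta)$. Then*

$$\sup_{A_k(x)}\mathrm{VaR}_\beta=\sup_{A_k(x)}\mathrm{CVaR}_\beta=-x^{\mathrm T}\mu+\kappa\sqrt{x^{\mathrm T}\Gamma x}.$$

*If $\kappa>\theta$, the minimum over $e^{\mathrm T}x=1$ equals $-\mu_0+\sqrt{(\kappa^2-\theta^2)/c_0}$ and is attained at*

$$x^*=x_0+\frac{\Gamma^{-1}\bar\mu}{\sqrt{c_0(\kappa^2-\theta^2)}}.$$

*For $k=4$ and kurtosis $m_4$, the condition on $\beta$ is $1/2<\beta<1$, and*

$$\kappa^2=1+\frac{m_4-1}{2}\left(\sqrt{1+\frac{4(2\beta-1)}{(m_4-1)(1-\beta)}}-1\right).$$

*Proof.* By Theorem 2.2, the standardized loss $\zeta$ ranges over all distributions with the given univariate moments. By symmetry and Lemma 2.1, $\max\mathrm{Prob}\{\zeta\ge t\}=1/K(t,t)$ for $t>t_d$. This function is strictly decreasing, so the supremum of $\mathrm{VaR}_\beta$ is at least $\kappa$.

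The polynomial $h=h_\kappa$ is nonnegative, and it is convex and increasing to the right of its largest zero. It therefore dominates the positive part of its tangent at $\kappa$. With $\alpha=\kappa-1/h'(\kappa)$, this reads $(s-\alpha)_+\le h(s)/h'(\kappa)$. Since $\mathsf Eh(\zeta)=1-\beta$, we obtain $\mathrm{VaR}_\beta\le\mathrm{CVaR}_\beta\le\kappa$.

Now write $x=x_0+y$ with $e^{\mathrm T}y=0$, and let $s=\sqrt{y^{\mathrm T}\Gamma y}$. The objective is at least $-\mu_0-\theta s+\kappa\sqrt{1/c_0+s^2}$, with equality when $y$ is a nonnegative multiple of $\Gamma^{-1}\bar\mu$. Minimizing over $s$ gives $x^*$. For $k=4$ we have $t_2=1$ and $K(t,t)=1+t^2+(t^2-1)^2/(m_4-1)$, which gives the last formula. □

## 3 The Complexity of Improving the Projection Bound

For a given portfolio, the two outer quantities in (2.1) are easy to compute for LPM and CVaR. The projection bound is a semidefinite program whose size depends only on $k$ [4]. We show that neither quantity can be improved by a fixed margin on all instances in polynomial time, unless P = NP.

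A *sample* is an explicit list of rational return vectors, identified with its empirical distribution. Let $D_k^\delta(P)$ be the set of distributions with finite $k$th moments whose mixed moments up to order $k$ each differ from those of $P$ by at most $\delta$. We write $W_2$ for the quadratic Wasserstein distance.

**Theorem 3.1.** *Fix an even $k\ge4$, a finite set $G$ of rational numbers, and a distribution $\nu_0$ on $G$ with rational masses. There are a constant $C$ and a polynomial-time algorithm that turns any 3-CNF formula $\varphi$ into a sample $P$, with entries bounded by $C$, such that the following hold.*

*(a) Under $P$, the return $\xi_1$ has distribution $\nu_0$, and*

$$\mathsf E[\xi_i\mid\xi_1]=\xi_1\quad\text{for all } i. \tag{3.1}$$

*(b) If $\varphi$ is satisfiable, then every $\nu\in D_k(\nu_0)$ supported on $G$ is the distribution of $\xi_1$ under some $Q\in D_k(P)$ satisfying (3.1).*

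*(c) If $\varphi$ is unsatisfiable, $0\le\delta\le1$ and $Q\in D_k^\delta(P)$, then the distribution of $\xi_1$ under $Q$ is within $C\delta^{1/(2k)}$ of $\nu_0$ in $W_2$. In particular, it equals $\nu_0$ for every $Q\in D_k(P)$.*

The proof is given in Appendix B. The additional assets record a proof of the statement "either $\xi_1$ agrees with a hidden variable of distribution $\nu_0$, or $\varphi$ is satisfiable". Moments of order $k$ verify each step of this proof, but they reveal nothing about which alternative was used.

**Theorem 3.2.** *Fix an even $k\ge4$ and a finitely supported distribution $\nu_0$ with more than $k$ atoms, all atoms and masses being rational. Let $\rho$ be $\mathrm{CVaR}_\beta$, $\mathrm{LPM}_1(r)$ or $\mathrm{LPM}_2(r)$. Let $\bar\rho=\sup_{D_k(\nu_0)}\rho$, and let $0<2\varepsilon<\bar\rho-\rho(\nu_0)$.*

*There is a constant $\delta_0>0$ with the following property. For each $\delta\in[0,\delta_0]$, given a sample $P$ in which $\xi_1$ has distribution $\nu_0$, it is NP-hard to distinguish between*

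$$V\le\rho(\nu_0)+\varepsilon\qquad\text{and}\qquad V\ge\bar\rho-\varepsilon .$$

*Here $V$ may be either the worst-case risk of $\xi_1$ over $D_k^\delta(P)$, or the optimal value*

$$\inf_{e^{\mathrm T}x=1}\ \sup_{Q\in D_k^\delta(P)}\rho(Q_x).$$

*For $\delta=0$, the first alternative may be replaced by $V=\rho(\nu_0)$. The statements about the risk of $\xi_1$ also hold for $\mathrm{LPM}_0(r)$, provided that $r$ is not an atom of $\nu_0$.*

*Proof.* We first find a near-optimal distribution with finite rational support. Take $\nu\in D_k(\nu_0)$ with $\rho(\nu)>\bar\rho-\varepsilon$, and let $\eta\sim\nu$. Let $\nu_N$ be the distribution of $N^{-1}\lfloor N\eta\rfloor\mathbf 1_{\{|\eta|\le N\}}$.

By solving a Vandermonde system, choose a signed measure $\sigma_N$ on $k+1$ fixed atoms of $\nu_0$ whose moments of orders $0,\dots,k$ are those of $\nu-\nu_N$. Then $\sigma_N\to0$. If $\theta_N\to0$ slowly enough, the measures

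$$\nu_N'=(1-\theta_N)(\nu_N+\sigma_N)+\theta_N\nu_0$$

are eventually distributions in $D_k(\nu_0)$. They converge to $\nu$ weakly and have the same second moment, so they converge in $W_2$.

The three main risk measures are continuous in $W_2$. For $\mathrm{LPM}_0$, rounding downward gives $\liminf\rho(\nu_N')\ge\rho(\nu)$. We may thus fix $\nu'=\nu_N'$ with $\rho(\nu')>\bar\rho-\varepsilon$. Apply Theorem 3.1 with $G$ the union of the supports of $\nu'$ and $\nu_0$.

If $\varphi$ is satisfiable, part (b) gives a $Q\in D_k(P)$ under which $\xi_1$ has risk $\rho(\nu')$. By (3.1), every portfolio with $e^{\mathrm T}x=1$ satisfies $\mathsf E_Q[x^{\mathrm T}\xi\mid\xi_1]=\xi_1$. Jensen's inequality then gives $\rho(Q_x)\ge\rho(\nu')$ for CVaR, $\mathrm{LPM}_1$ and $\mathrm{LPM}_2$. Hence $V\ge\bar\rho-\varepsilon$.

If $\varphi$ is unsatisfiable, invest everything in the first asset. All four risk measures are $W_2$-continuous at $\nu_0$. Part (c) therefore gives $V\le\rho(\nu_0)+\varepsilon$ for all $\delta\le\delta_0$, with $\delta_0$ independent of $\varphi$. For $\delta=0$ it gives $V\le\rho(\nu_0)$, and the reverse inequality follows from part (a) and Jensen's inequality. □

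**Remark 3.3.** Suppose that P ≠ NP. Any polynomial-time procedure that always returns a valid upper bound must return at least $\bar\rho-\varepsilon$ on some samples whose tight bound is only $\rho(\nu_0)$. If $r$ lies below the support of $\nu_0$, then the lower partial moments have $\rho(\nu_0)=0<\bar\rho$ by Lemma 2.1, so no finite approximation factor is achievable. These are worst-case statements. On particular data a semidefinite hierarchy may well improve on projection.

**Remark 3.4.** The hardness is not confined to degenerate moments. Let $P_*$ make $\xi_1\sim\nu_0$ and let the differences $\xi_i-\xi_1$, $i\ge2$, be standard normal, all independent. For a small rational constant $t>0$, put $P'=(1-t)P+tP_*$. Then $D_k(P')\subseteq D_k^{O(t)}(P)$, and $D_k(P')$ contains $(1-t)Q+tP_*$ for every $Q\in D_k(P)$. The gap in Theorem 3.2 thus persists for the exact moments of $P'$. These lie in the interior of the moment set, because no nonzero polynomial of degree at most $k$ vanishes on the support of $P_*$.

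## 4 Two Moments with Chance or Support Information

In [8, Section 5], one or two chance inequalities are added to the mean and covariance, and the sharpened bounds are computed by semidefinite programming. Our construction shows what happens when their number is unrestricted. The covariance matrices in this section may be singular.

**Theorem 4.1.** *Fix $G$ and $\nu_0$ as in Theorem 3.1. From a 3-CNF formula $\varphi$ one can construct in polynomial time an ambiguity set, given by a mean, a covariance matrix, and either of the following kinds of information:*

*(i) inequalities $\mathrm{Prob}\{q_j(\xi)>0\}\le\beta_j$, where $\deg q_j\le2$ and all $\beta_j\ge\delta$, for a prescribed rational $\delta\in[0,1)$;*

*(ii) the constraint $\xi\ge0$, provided that $G\subset\Re_+$.*

*The set contains a distribution with $\xi_1\sim\nu_0$. If $\varphi$ is satisfiable, then $\xi_1$ can have any distribution in $D_2(\nu_0)$ supported on $G$. Otherwise its distribution is within $O(\delta)$ of $\nu_0$ in total variation in case (i), uniformly in $\varphi$, and equals $\nu_0$ in case (ii).*

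The proof is in Appendix C. When $\nu_0$ has at least three atoms, the approximation step in Theorem 3.2 also applies with $k=2$, and it preserves nonnegativity. So, in the sense of Remark 3.3, it is NP-hard to improve on the bounds that ignore all the chance inequalities. For nonnegative prices, it is likewise NP-hard to improve on the option bound of Lo [18] by using the covariances with other assets.

## 5 Numerical Results

Table 1 lists the coefficient $\kappa$ of Theorem 2.5. The column $k=2$ is the two-moment value $\sqrt{\beta/(1-\beta)}$. Each entry is the tight coefficient for both VaR and CVaR, for any number of assets. In these examples most of the reduction comes from the moments of order at most four.

| Moments | $\beta$ | $k=2$ | $k=4$ | $k=6$ |
|---|---|---|---|---|
| Normal | 0.95 | 4.36 | 2.47 | 2.30 |
| Normal | 0.99 | 9.95 | 3.75 | 3.02 |
| Student, $\tau=8$ | 0.95 | 4.36 | 2.72 | 2.67 |
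| Student, $\tau=8$ | 0.99 | 9.95 | 4.23 | 3.82 |

Table 1: Worst-case VaR and CVaR, in standard deviations above the expected loss.

## A Proof of Theorem 2.2

It remains to show that (b) implies (c). We may assume $\mu=0$ and $\Gamma=I$. Outside finitely many hyperplanes, $P_x$ has more than $d$ support points. Fix such a unit vector $x$ in the set described in (b), and a unit vector $y\perp x$. Put $X=x^{\mathrm T}\xi$ and $Y=y^{\mathrm T}\xi$.

Apply Lemma 2.1 to $P_x$. For a low target $r$, let $\omega_r$ be the polynomial (2.2), which has degree $d+1$ and vanishes at the atoms of $\nu_r$. Unmarked expectations are under $P$.

*Step 1: consequences of tightness.* If (2.3) holds at a low target $r$, we claim that

$$\mathsf E[\omega_r(X)g(\xi)]=0\quad\text{for all polynomials } g \text{ with }\deg g\le d-1, \tag{A.1}$$

$$\mathsf E[K(X,r)Y^2]\ge0. \tag{A.2}$$

Take a maximizing sequence $Q_j\in D_k(P)$. It is tight, so we may assume that it converges weakly to some $Q$. The portmanteau theorem gives

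$$\frac1{K(r,r)}\le Q\{X\le r\}\le\mathsf E_Qh_r(X)\le\lim_j\mathsf E_{Q_j}h_r(X)=\frac1{K(r,r)}.$$

Equality throughout has two consequences. Under $Q$, the variable $X$ takes its values among the atoms of $\nu_r$. Also, $h_r(X)$ is uniformly integrable along the sequence, and hence so is $X^k$, since $h_r$ has degree exactly $k$.

For $a\ge1$ and a monomial $g$ of degree $k-a$, Young's inequality gives $|X^ag(\xi)|\le C_\epsilon X^k+\epsilon\|\xi\|^k$ for every $\epsilon>0$. Such products are therefore uniformly integrable, as are all polynomials of degree less than $k$. Thus the expectations in (A.1) and (A.2) may be evaluated under $Q$. There $\omega_r(X)=0$ and $K(X,r)\ge0$, which proves the claim.

*Step 2: polynomial regressions.* For $j=1,2$, we claim that there is a polynomial $q_j$ of degree at most $j$ with

$$\mathsf E[f(X)Y^j]=\mathsf E[f(X)q_j(X)]\quad\text{whenever }\deg f\le2d-j. \tag{A.3}$$

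Choose two distinct low targets $r,r'$ satisfying (2.3). By Lemma 2.1, $\omega_r$ and $\omega_{r'}$ are coprime. Hence the space

$$W_j=\{\omega_rg+\omega_{r'}\tilde g\mid g,\tilde g\text{ univariate of degree at most } d-1-j\}$$

has dimension $2(d-j)$. Its codimension among the polynomials of degree at most $2d-j$ is $j+1$.

The functionals $f\mapsto\mathsf E[f(X)X^i]$, $0\le i\le j$, vanish on $W_j$ by (A.1). They are linearly independent, because $j\le2d-j$ and $X$ has more than $j$ support points. So they span the annihilator of $W_j$. By (A.1) again, the functional $f\mapsto\mathsf E[f(X)Y^j]$ belongs to this annihilator. This proves (A.3).

*Step 3: rotation invariance.* Taking $f=1$ and $f(s)=s$ in (A.3) shows that $q_1=0$. Thus $\mathsf E[X^{l-1}Y]=0$ for $1\le l\le k$ and all $y\perp x$. For the form $M_l(x)=\mathsf E(x^{\mathrm T}\xi)^l$, this says that

$$\|x\|^2\,\nabla M_l(x)=l\,M_l(x)\,x .$$

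This polynomial identity holds on a set that is not null, so it holds everywhere. Therefore $M_l(x)/\|x\|^l$ has zero gradient on the connected set $\Re^n\setminus\{0\}$. Hence $M_l(x)=m_l\|x\|^l$, where $m_l=0$ for odd $l$. Comparing the coefficients of $t^2$ in $M_{2j+2}(x+ty)=m_{2j+2}(1+t^2)^{j+1}$ gives

$$\mathsf E[X^{2j}Y^2]=\frac{m_{2j+2}}{2j+1},\qquad 0\le j\le d-1 .$$

*Step 4: identification of the moments.* All mixed moments of odd order vanish, so (A.3) with $f(s)=s$ shows that $q_2(s)=a+bs^2$. With $f(s)=s^{2j}$ it gives

$$\big(1-(2j+1)b\big)\,m_{2j+2}=(2j+1)\,a\,m_{2j},\qquad0\le j\le d-1. \tag{A.4}$$

Since $2\le d\le2d-2$, relations (A.2) and (A.3), together with the reproducing property of $K$, yield

$$q_2(r)=\mathsf E[K(X,r)q_2(X)]=\mathsf E[K(X,r)Y^2]\ge0$$

along a sequence $r\to-\infty$. Hence $b\ge0$.

The case $j=0$ of (A.4) gives $a=1-b$. Since $X$ has at least three support points, $m_4>1$, and the case $j=1$ gives $b=(m_4-3)/(3m_4-3)<1/3$. So $a>0$, and the case $j=d-1$ gives $(k-1)b<1$.

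If $b=0$, then (A.4) generates the normal moments. If $b>0$, put $\tau=1+1/b>k$. Then (A.4) becomes

$$m_{2j+2}=\frac{(2j+1)(\tau-2)}{\tau-2j-2}\,m_{2j},$$

which generates the standardized Student moments. The forms $M_l$ determine all mixed moments, so (c) follows. □

## B Proof of Theorem 3.1

We use the PCP theorem [3] in the following form. There are a constant $\gamma>0$ and a polynomial-time transformation of 3-CNF formulas that keeps satisfiable formulas satisfiable, and turns each unsatisfiable formula into one in which every assignment violates at least a fraction $\gamma$ of the clauses. Assume that $\varphi$ has been so transformed.

The word "bounded" and the notation $O(\cdot)$ refer to constants depending only on $k$, $G$ and $\nu_0$. Choose rationals $g_0$ and $\Delta>0$, and an integer $m\ge1$, with $G\subseteq\{g_0+\Delta\ell\mid 0\le\ell\le m\}$. We identify distributions on $G$ with distributions of the index $\ell$.

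*Step 1: the input bits.* The input $z$ consists of bits $y_1,\dots,y_m$ and, for each $\ell=0,\dots,m$, a block of bits $u_{\ell1},\dots,u_{\ell k}$. Put

$$L=y_1+\dots+y_m,\qquad F_\ell=u_{\ell1}\oplus\dots\oplus u_{\ell k},$$

where $\oplus$ is addition modulo 2. Call $z$ *honest* if $F_\ell=\mathbf 1_{\{L=\ell\}}$ for all $\ell$.

Given a random pair $(L,L')$ of indices, generate $z$ as follows. Choose $y$ uniformly among the vectors with sum $L$. Independently, choose each block uniformly subject to $F_\ell=\mathbf 1_{\{L'=\ell\}}$. We use two kinds of input distributions:

- $Z_0$ arises from $L=L'\sim\nu_0$. It is supported on honest inputs.
- $Z_\nu$ arises from independent $L\sim\nu$ and $L'\sim\nu_0$, where $\nu\in D_k(\nu_0)$ is supported on $G$.

Any set of at most $k$ input bits has the same distribution under $Z_0$ and $Z_\nu$. If the set is a full block, its distribution is determined by $\mathrm{Prob}\{F_\ell=1\}=\nu_0(\ell)$. Otherwise its $u$-bits are uniform and independent of $y$. The distribution of its $y$-bits is determined by the numbers

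$$\mathsf E\prod_{j\in J}y_j=\mathsf E\binom L{|J|}\Big/\binom m{|J|},\qquad |J|\le k,$$

which involve only the first $k$ moments of $L$. Under both distributions we also have

$$\mathsf E[y_j\mid L]=L/m,\qquad\mathsf E[u_{\ell i}\mid L]=1/2. \tag{B.1}$$

*Step 2: the wires.* The *hidden bits* are an assignment $w$ to the variables of $\varphi$ and a copy $\hat z$ of $z$. We impose the following conditions:

- $\hat z_j=z_j$ for each $j$;
- for each clause, either $\hat z$ is honest or $w$ satisfies the clause.

Call $(z,w)$ *admissible* if these hold with $\hat z=z$. Each condition involves a bounded number of bits. Write it as a multilinear polynomial equation over $\mathbb F_2$.

Split each hidden bit, independently, into $k+1$ uniformly random *shares* whose sum modulo 2 is that bit. Substitute the sums into the equations and expand. For each equation, introduce as *base wires* all products of shares of its hidden bits that contain at most one share of each. This includes the single shares and the empty product 1. The input bits are also base wires. Each equation now has the form

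$$a_1\oplus\dots\oplus a_t=0, \tag{B.2}$$

where the $a_j$ are base wires and $t$ is bounded.

For each equation (B.2), independently, draw a $(k+1)\times t$ matrix over $\mathbb F_2$ uniformly among those with column sums $a_1,\dots,a_t$ and all row sums 0. Its upper left $k\times(t-1)$ block is free and determines the rest. Add as further wires the entries, the prefix sums of every column and the prefix sums of every row.

For each admissible $(z,w)$, this defines a random 0–1 vector $v$ of wires. It passes the following *tests*, each of which involves at most three wires:

- the constant wire equals 1;
- each product of two or more shares equals one of its factors times the product of the others;
- each prefix sum equals the preceding prefix sum, if any, plus the next entry;
- each full column sum equals its base wire, and each full row sum equals 0.

Conversely, take any 0–1 vector and decode the hidden bits by adding their shares. If the vector passes the bounded number of tests belonging to a condition, then that condition holds.

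**Lemma B.1.** *For each set $I$ of at most $k$ wires there is a set $J(I)$ of at most $|I|$ input positions such that the distribution of $v_I$ depends on the admissible pair $(z,w)$ only through $z_{J(I)}$.*

*Proof.* Form a set $I'$ of base wires as follows. Keep the base wires in $I$. Replace each entry or column prefix sum by the base wire of its column. Drop the row prefix sums. Then $|I'|\le|I|$.

We claim that, given all the base wires, the distribution of $v_I$ depends only on $v_{I'}$. The matrices are conditionally independent, so consider one of them. Let $a$ and $a'$ be two solutions of (B.2) that agree on $I'$. Among the $k+1$ rows there is one with no row prefix sum in $I$. Adding $a\oplus a'$ to this row is a bijection from the matrices allowed for $a$ to those allowed for $a'$. It changes no other row, and no column whose base wire is in $I'$. So it preserves all wires of this matrix that lie in $I$, and the claim follows.

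The products in $I'$ use at most $k$ of the $k+1$ shares of each hidden bit. These shares are independent fair bits, whatever $(z,w)$ is. The other members of $I'$ are input bits, and we take their positions as $J(I)$. □

*Step 3: the sample.* Let $R_0$ be the distribution of $v$ when $z\sim Z_0$ and $w=0$. These pairs are admissible because $z$ is honest.

Each wire is a function of $(z,w)$ and of at most $T$ of the underlying fair bits, where $T$ is bounded. Replace the fair bits by $kT$-wise independent fair bits, independent of $z$. A uniform sample space for these can be constructed in polynomial time [2]. The replacement does not change the distribution of any $k$ wires given $z$. Since $Z_0$ is a fixed distribution with rational masses, we obtain an equally weighted list of polynomial size. From now on $R_0$ denotes its empirical distribution.

By Lemma B.1 with $|I|=1$, the mean of a wire given an admissible pair is an affine function of at most one input bit. By (B.1),

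$$\mathsf E[v_i\mid L]=\lambda_i+\lambda_i'L, \tag{B.3}$$

with bounded rational coefficients that can be computed by enumeration. The same coefficients apply when $z\sim Z_\nu$ and $w$ is a satisfying assignment.

Define the asset returns by

$$\xi_1=g_0+\Delta L,\qquad\xi_{i+1}=\xi_1+v_i-\lambda_i-\lambda_i'L, \tag{B.4}$$

and let $P$ be the image of $R_0$. The entries are bounded, and (B.3) gives part (a).

*Step 4: the satisfiable case.* Let $w$ satisfy $\varphi$. Then $(z,w)$ is admissible for every $z$. Draw $z\sim Z_\nu$, generate the wires, and let $Q$ be the distribution of (B.4). By Step 1 and Lemma B.1, any $k$ wires have the same distribution as under $R_0$. The returns are affine in the wires, so $Q\in D_k(P)$. Under $Q$ we have $\xi_1\sim\nu$, and (B.3) gives (3.1). This proves part (b).

*Step 5: the unsatisfiable case.* Let $Q\in D_k^\delta(P)$ and put $\epsilon=\delta^{1/k}$. Define real random variables $L$ and $v_i$ by inverting (B.4). Each is an affine function, with bounded coefficients, of at most two returns. Consider a polynomial of degree at most $k$, with bounded coefficients, in a bounded number of these variables. Its expectations under $P$ and $Q$ differ by $O(\delta)$. In particular,

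$$\mathsf E_Q\Big(L-\sum_jy_j\Big)^2=O(\delta),\qquad\mathsf E_Q\big[v_i^{k-2}(v_i-1)^2\big]=O(\delta). \tag{B.5}$$

Let $\bar v_i$ be a point of $\{0,1\}$ nearest to $v_i$. Since $k$ is even, $|v_i-\bar v_i|^k\le v_i^{k-2}(v_i-1)^2$. Hence $\|v_i-\bar v_i\|_k=O(\epsilon)$. By Hölder's inequality, for $|I|\le k$,

$$\mathsf E_Q\prod_{i\in I}\bar v_i=\mathsf E_P\prod_{i\in I}v_i+O(\epsilon).$$

By inclusion–exclusion, the distribution of any $k$ rounded wires is within $O(\epsilon)$ in total variation of its counterpart under $R_0$. So $\bar v$ fails each test with probability $O(\epsilon)$, and its block sums satisfy

$$Q\{\bar F_\ell=1\}=\nu_0(\ell)+O(\epsilon). \tag{B.6}$$

Let $\bar z$ be the input part of $\bar v$, and decode an assignment $\bar w$ from its shares. For each clause, with probability $1-O(\epsilon)$, all tests for that clause and for the copying conditions are passed. In that event either $\bar z$ is honest or $\bar w$ satisfies the clause. Every assignment violates at least a fraction $\gamma$ of the clauses. Averaging over the clauses therefore gives

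$$\gamma\,Q\{\bar z\text{ is not honest}\}=O(\epsilon).$$

Together with (B.6), this shows that the distribution of $\bar L=\sum_j\bar y_j$ is within $O(\epsilon)$ of $\nu_0$ in total variation. Both are supported on $\{0,\dots,m\}$, so they are within $O(\sqrt\epsilon)$ in $W_2$. Finally, $\|L-\bar L\|_2=O(\epsilon)$ by (B.5). This proves part (c). □

## C Proof of Theorem 4.1

Steps 1–4 of Appendix B are valid for $k=2$. Step 5 must be replaced, because two moments no longer enforce the tests. For each test and each 0–1 pattern that it forbids, let $s(v)$ be the sum of $v_i$ over the zeros of the pattern, plus the sum of $1-v_i$ over its ones, minus 1. A 0–1 vector avoids the pattern exactly when $s(v)\ge0$.

*Case (i).* Use the returns (B.4), with the mean and covariance of $P$. Require each of the events

$$\pm(v_i^2-v_i)>0,\qquad\pm\Big(L-\sum_jy_j\Big)>0,\qquad -s(v)>0$$

to have probability at most $\delta$. For each $\ell$, also require

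$$\mathrm{Prob}\{(u_{\ell1}-u_{\ell2})^2>0\}\le\min\{1,\nu_0(\ell)+\delta\}.$$

These inequalities hold for $P$ and for the distributions of Step 4.

If $\varphi$ is unsatisfiable, then under any feasible distribution the rounded wires fail each test with probability $O(\delta)$. As in Step 5, the rounded input is honest with probability $1-O(\delta)$. Hence $\mathrm{Prob}\{L=\ell\}\le\nu_0(\ell)+O(\delta)$ for each $\ell$, and $L\notin\{0,\dots,m\}$ with probability $O(\delta)$. This gives the total variation bound.

*Case (ii).* Take as the assets $\xi_1=g_0+\Delta\sum_jy_j$, all the $v_i$, all the $1-v_i$ and all the functions $s(v)$. Prescribe their mean and covariance under $R_0$. They are nonnegative under $R_0$ and under the distributions of Step 4, and they have the same first two moments under all of these.

Under any feasible distribution, the defining affine relations between the assets hold almost surely, since their residuals have second moment zero. Nonnegativity and $\mathsf E[v_i(1-v_i)]=0$ then force $v_i\in\{0,1\}$, and all tests are passed. If $\varphi$ is unsatisfiable, the input is therefore honest almost surely. Consequently

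$$\mathrm{Prob}\{\xi_1=g_0+\Delta\ell\}=\mathsf E(u_{\ell1}-u_{\ell2})^2=\nu_0(\ell)$$

for every $\ell$. □
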